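\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mis}{\mathrm{Mis}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\epsilon}{\varepsilon}
\newenvironment{cProof}{\begin{proof}[Proof of Claim]}{\end{proof}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\title{Approximation Schemes for Clustering and PCA\\ with a Few Corrupted Entries per Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

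\begin{document}
\maketitle

\begin{abstract}
We study the fitting of $k$ affine or linear subspaces of dimension $r$ to $n$ points in $\R^d$ when up to $\Delta$ entries of every point are missing or corrupted, and the positions of the corrupted entries are unknown. Each point discards up to $\Delta$ coordinates, and the objective is the sum of a fixed power of the remaining distances. The case $r=0$ contains $k$-means and $k$-median, and the case $k=1$ contains robust PCA with row-sparse errors.

For integer entries of absolute value at most $M$, we give a randomized algorithm with running time $(\log ndM)^{f(k,r,\Delta,\epsilon)}\cdot nd$. It returns a $(1+\epsilon)$-approximate solution if the optimum is positive, and a solution of cost at most $1/M$ otherwise. It relaxes none of $k$, $r$ and $\Delta$, and it needs no incoherence or distributional assumption. With a constant exponent on $\log M$, the task becomes W[1]-hard. For $r=0$ we allow arbitrary real entries and obtain a $(1+\epsilon)$-approximation in time $2^{\tilde\Oh(k\Delta/\epsilon)}(nd)^{1.01}$.
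\end{abstract}

\section{Introduction}

Clustering and principal component analysis (PCA) are two standard ways to summarize a set of points in $\R^d$. The first replaces the data by $k$ centers, and the second by a subspace of small dimension $r$. In both, the quality of the summary is usually measured by the sum of squared distances from the points to it.

Real data tables contain bad entries. Some are missing, and then we know where they are. Others are corrupted: they hold a wrong value, and nothing marks them. In high dimension every point may have a few corrupted entries, so removing whole points as outliers does not help. Statisticians call this \emph{cellwise} contamination~\cite{AVYZ09,HRR26}.

For missing entries, Gao, Langberg, and Schulman~\cite{GLS08} proposed to view an incomplete point as an axis-parallel affine subspace. Eiben, Fomin, Golovach, Lochet, Panolan, and Simonov~\cite{EFGLPS21} obtained an efficient approximation scheme (EPTAS) for $k$-means in this model, parameterized by $k$ and the number $\Delta$ of missing entries per point. They motivate the problem by incomplete or corrupted data, but their algorithm has to be told which entries are bad. We show that this information is not needed, and that one can fit subspaces as well as centers.

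The model is as follows. Each point $x$ of the input $P\subseteq\R^d$ comes with a set $\mis(x)$ of missing coordinates, possibly empty, and a budget $\Delta_x$ with $|\mis(x)|\le\Delta_x\le\Delta$. A set $S$ of coordinates is \emph{admissible} for $x$ if $\mis(x)\subseteq S$ and $|S|\le\Delta_x$. Let $\|v\|_{-S}$ be the Euclidean norm of $v$ on the coordinates outside $S$. A \emph{flat} is an affine subspace of dimension at most $r$. For a flat $F$ and a tuple $C$ of $k$ flats, we set
\[
\delta(x,F)=\min_{S\text{ admissible}}\ \min_{v\in F}\|x-v\|_{-S},\qquad
\delta(x,C)=\min_{F\in C}\delta(x,F),\qquad
\cost(C)=\sum_{x\in P}\delta(x,C)^z .
\]
Here $z$ is a fixed positive integer, on which hidden constants may depend. The problem \textsc{Cellwise Robust Clustering} asks to minimize $\cost(C)$, and $\OPT$ denotes the infimum. In the \emph{linear version} all flats must contain the origin. Our main result is the following.

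\begin{theorem}\label{th:main}
There are a computable function $f$ and a randomized algorithm that, given an instance of \textsc{Cellwise Robust Clustering} (affine or linear) with integer entries of absolute value at most $M$, runs in time
\[
(\log ndM)^{f(k,r,\Delta,\epsilon)}\cdot nd .
\]
With probability at least $2/3$, it returns a solution of cost at most $(1+\epsilon)\OPT$ if $\OPT>0$, and of cost at most $1/M$ if $\OPT=0$.
\end{theorem}

When the entries have $\log^{\Oh(1)}(nd)$ bits, the running time is at most $f'(k,r,\Delta,\epsilon)\cdot(nd)^{1.01}$, so the algorithm is an EPTAS. The function $f$ is large, and we do not optimize it.

The linear version with $k=1$ and $z=2$ is robust PCA. Given an $n\times d$ matrix $X$, it minimizes $\|X-Y-E\|_F$ over matrices $Y$ of rank at most $r$ and matrices $E$ with at most $\Delta$ nonzero entries in each row. The exception for $\OPT=0$ is unavoidable, because the infimum need not be attained~\cite{TTV19}. For example, a line through the origin can be arbitrarily close to both $(1,0)$ and the incomplete point $(?,1)$, but cannot meet both. Since $M$ is only an upper bound, the error $1/M$ can be made as small as desired.

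For $k$-means and $k$-median we need no bound on the entries, and the dependence on the parameters is singly exponential.

\begin{theorem}\label{th:points}
Let $r=0$ and $\kappa=\frac{k\Delta}{\epsilon}\log\frac2\epsilon$. For arbitrary real entries, there is a randomized algorithm on the real RAM that finds a $(1+\epsilon)$-approximate solution with probability at least $2/3$ in time $2^{\Oh(\kappa\log\kappa)}(nd)^{1.01}$.
\end{theorem}

The case $z=1$ includes $k$-median with missing entries, for which Eiben et al.\ asked for an approximation scheme. For constant $k$ and $\epsilon$ the bound is $2^{\Oh(\Delta\log\Delta)}(nd)^{1.01}$, and this dependence on $\Delta$ is optimal under the randomized Exponential Time Hypothesis. Indeed, deciding whether $\OPT=0$ for $k=1$ is the \textsc{Closest String} problem with radius $\Delta$, for which time $2^{o(\Delta\log\Delta)}(nd)^{\Oh(1)}$ is ruled out in~\cite{LMS18}.

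For general $r$, in contrast, the exponent of $\log M$ in Theorem~\ref{th:main} has to depend on the parameters.

\begin{theorem}\label{th:hard}
Consider the linear version with $k=1$, $\Delta=19$, and integer entries written in binary, where both missing and corrupted entries are allowed. Distinguishing $\OPT\le 2^zn$ from $\OPT>2^n\cdot2^zn$ is W[1]-hard parameterized by $r$.
\end{theorem}

\subsection{Related Work}

For $k$-means with missing entries, the scheme of Eiben et al.~\cite{EFGLPS21} runs in time $2^{\Oh(\frac{\Delta^7k^3}{\epsilon}\log\frac{k\Delta}{\epsilon})}n^2d$. Cho and Oh~\cite{CO21} improved this to $2^{\Oh(\frac{\Delta^4k}{\epsilon}(\log\frac\Delta\epsilon+k))}nd$, and Braverman et al.~\cite{BJKW21} constructed coresets. Lee and Schulman~\cite{LS13} treated $k$-center. All these results use the positions of the bad entries. Under fine-grained hypotheses, an exponent close to $k/\epsilon$ is needed already for ordinary $k$-means~\cite{CKSS26,KM26}.

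For unknown positions, Farcomeni~\cite{F14} proposed a version of $k$-means that discards single entries. Har-Peled and Mahabadi~\cite{HM17} studied nearest neighbor search when the worst coordinates are ignored. Recovery theorems for robust PCA~\cite{CLMW11,CSPW11} and for subspace clustering with corrupted data~\cite{CJW17} tolerate many more errors than we do, but they assume incoherence or related conditions. On the worst-case side, exact matrix rigidity over the reals is fixed-parameter tractable in the rank and the \emph{total} number of changed entries~\cite{FLMSZ18}, whereas we allow $n\Delta$ changes together with noise. The scheme of~\cite{CFGLMNW24} approximates the total number of changed entries for fixed rank, without noise. The algorithms of~\cite{SFGP19} discard whole points.

Without bad entries our problem is projective clustering. Varadarajan and Xiao~\cite{VX12}, building on Edwards and Varadarajan~\cite{EV05}, gave a near-linear scheme for polynomially bounded integer points. Theorem~\ref{th:main} gives a guarantee of this kind in the presence of corrupted entries.

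It is not difficult to obtain running time $(nd)^{f(k,r,\Delta,\epsilon)}$ by guessing a few points and their corrupted positions. To the best of our knowledge, no scheme whose exponent of $nd$ is independent of the parameters was known for $\Delta$ corrupted entries per point, either for $k$-means or for PCA.

\subsection{Overview of the Algorithm}

The usual way to approximate a clustering objective is to sample a few points and solve the problem on the sample. With corrupted entries both steps are in question. A sampled point has about $d^\Delta$ admissible sets, which is too many to guess. It is also unclear which points to sample, as a rare point may be the only evidence for the correct value of a coordinate.

To handle the first problem, we show that for any $m$ points there is an efficiently computable set of $\mathrm{poly}(m\Delta/\epsilon)$ coordinates to which all errors may be confined, at a loss of a factor $1+\epsilon$. This set need not contain the true errors. If an error lies elsewhere, we modify the solution so that the entry no longer has to be discarded.

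To handle the second problem, we learn the sampling probabilities. We solve a sample, evaluate the solution on the whole input, and increase the probability of each point by its share of the cost. If the solution is poor although the sample was typical, then some point has a share much larger than its probability. That point is far from the current solution and close to the earlier ones of similar cost. The main technical step, in Section~\ref{sec:ladders}, shows that such a sequence of points and solutions has polylogarithmic length. Section~\ref{sec:algo} then proves Theorem~\ref{th:main}. The loop combines sensitivity sampling~\cite{LS10,VX12} with reweighting in the spirit of Clarkson~\cite{C95}. Bounding its length by a semi-ladder follows Fabia\'nski et al.~\cite{FPST19}; see also the scatter dimension of Abbasi et al.~\cite{ABBCGKMSS23}.

Section~\ref{sec:points} computes the probabilities directly when $r=0$ and proves Theorem~\ref{th:points}. Section~\ref{sec:hard} proves Theorem~\ref{th:hard}.

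\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$, and $e_t$ for the $t$-th unit vector. Logarithms are binary. We assume that $\Delta\ge1$, $nd\ge2$, $M\ge2$, and that $1/\epsilon$ is a sufficiently large integer. It suffices to prove ratios $1+\Oh(\epsilon)$. The letter $f$ denotes a computable function of $k,r,\Delta,\epsilon$ that may change from one occurrence to the next. Missing entries are stored as $0$. We put $\dist_{-S}(x,F)=\min_{v\in F}\|x-v\|_{-S}$. Every statement about flats holds in both the affine and the linear version.

\subsection{Flats Spanned by Few Points}

The next lemma is essentially due to Shyamalkumar and Varadarajan~\cite{SV12}; see also~\cite{BHI02}. We include a proof, since we need the guarantee for each point separately.

\begin{lemma}\label{lem:span}
Let $X\subseteq\R^d$ be finite and nonempty.
\begin{enumerate}
\item[(i)] For every $c^*\in\R^d$ there is a point $c$ with $\|p-c\|\le(1+\epsilon)\|p-c^*\|$ for all $p\in X$. It is obtained from a point of $X$ by at most $s_0=\Oh(\frac1\epsilon\log\frac1\epsilon)$ steps $c\leftarrow c+\lambda(p-c)$, where $p\in X$ and $\lambda\in[0,1]$ is a multiple of $\epsilon^2/8$.
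\item[(ii)] For every flat $F$ there is a flat $F'$, contained in the linear span of $s=s(r,\epsilon)$ points of $X$, with $\dist(p,F')\le(1+\epsilon)\dist(p,F)$ for all $p\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start at the point of $X$ closest to $c^*$, at distance $\rho$. We keep $e=\|c-c^*\|\le\rho$. Suppose that $p$ violates the conclusion, and put $a=\|p-c^*\|\ge\rho$ and $b=\|p-c\|>(1+\epsilon)a$. Then $e\ge b-a>\epsilon a\ge\epsilon\rho$, and $b\le a+e\le2e/\epsilon$. The triangle $c\,c^*p$ has area at most $ea/2$, and $cp$ is its longest side. Hence some point of the segment $cp$ is within $ea/b\le(1-\epsilon/2)e$ of $c^*$. Rounding $\lambda$ moves this point by at most $\epsilon e/4$. So one step multiplies $e$ by at most $1-\epsilon/4$. Since a violation requires $e>\epsilon\rho$, there are at most $s_0$ steps.

(ii) First let $F$ be the line spanned by a unit vector $v^*$. By homogeneity, we may ignore the zero vector and normalize the other points of $X$; if none is left, take $F'=\{0\}$. We repeat the argument with the sine of the angle, which is a metric on lines through the origin. Start with the point $v\in X$ closest to $v^*$, and define $\rho,e,a,b$ as before. A violation again requires $e>\epsilon\rho$. The parallelepiped spanned by $v^*,v,p$ has volume at most $ea$, so $v^*$ is within $ea/b\le e/(1+\epsilon)$ of the span of $v$ and $p$. We replace $v$ by the normalized projection of $v^*$ to this span. Again $\Oh(\frac1\epsilon\log\frac1\epsilon)$ steps suffice.

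For a linear subspace, replace its generators one at a time. Let $W$ be the span of the other current generators. If the generator lies in $W$, drop it. Otherwise project to $W^\perp$, apply the case of a line, and take as the new generator the same linear combination of the original points. For a flat $a+V$, first apply (i) in $V^\perp$ to replace $a$ by a convex combination $a'$ of few points, and then apply the linear case to $X-a'$. We use accuracy $\epsilon/(2r+2)$ in each of these at most $r+1$ stages.
\end{proof}

Let $x$ have an admissible set $S_x$, and let $v\in F$ attain $\dist_{-S_x}(x,F)$. The \emph{repaired point} $\hat x$ agrees with $v$ on $S_x$ and with $x$ elsewhere. We have $\dist(\hat x,F)\le\dist_{-S_x}(x,F)$, and $\dist_{-S_x}(x,F')\le\dist(\hat x,F')$ for every $F'$. Applying Lemma~\ref{lem:span} to the repaired points gives the following.

\begin{observation}\label{obs:repair}
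Let $F$ be a flat, and let $Q\subseteq P$ be nonempty, with admissible sets $(S_x)_{x\in Q}$. There is a flat $F'$ in the span of $s(\Delta+1)$ vectors from $Q\cup\{e_t: t\in\bigcup_xS_x\}$ such that $\dist_{-S_x}(x,F')\le(1+\epsilon)\dist_{-S_x}(x,F)$ for all $x\in Q$.
\end{observation}

\subsection{Confining the Errors to Few Coordinates}

A \emph{$2$-barycentric spanner} of a set of $d$ vectors in $\R^m$ is a subset of at most $m$ of them that generates each of the others with coefficients in $[-2,2]$. It can be computed with $\mathrm{poly}(m)\cdot d$ arithmetic operations~\cite{AK08}. We peel off several spanners, as is done for other coresets in~\cite{AHY08}.

\begin{lemma}\label{lem:spanner}
Given $m$ vectors spanning a subspace $V\subseteq\R^d$ and positive integers $p,q$, one can compute with $\mathrm{poly}(mpq)\cdot d$ operations a set $H\subseteq[d]$ of size at most $m(q+4mp)$ with the following property. For every $T\subseteq[d]$ of size at most $q$ and every $t\notin H$, there is a vector $b^t$ supported on $H\setminus T$ such that $\|b^t\|^2\le1/p$ and $v_t=\langle b^t,v\rangle$ for all $v\in V$.
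\end{lemma}

\begin{proof}
Write the vectors as the rows of a matrix. Repeat $q+4mp$ times: compute a spanner of the remaining columns, add its indices to $H$, and remove these columns. At least $4mp$ of these disjoint spanners avoid $T$, and each of them generates column $t$. Let $b^t$ be the average of $4mp$ such representations. Then $\|b^t\|^2\le 4mp\cdot4m/(4mp)^2=1/p$.
\end{proof}

\begin{lemma}\label{lem:confine}
Given a set $Q\subseteq P$ of $m$ points, one can compute with $\mathrm{poly}(m\Delta/\epsilon)\cdot d$ operations a set $H\supseteq\bigcup_{x\in Q}\mis(x)$ of size $\mathrm{poly}(m\Delta/\epsilon)$ with the following property. For every flat $F$ and all admissible sets $(S_x)_{x\in Q}$, there is a flat $F'$ with
\[
\dist_{-(S_x\cap H)}(x,F')\le(1+\epsilon)\dist_{-S_x}(x,F)\quad\text{for all }x\in Q.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:spanner} to $Q$ with $q=m\Delta$ and $p=q/\epsilon$, and add the missing coordinates to $H$. Let $T=\bigcup_xS_x$. Let $\Phi$ be the linear map that replaces $v_t$ by $\langle b^t,v\rangle$ for $t\in T\setminus H$ and keeps all other coordinates. It fixes every $x\in Q$. Put $F'=\Phi(F)$.

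For $v\in F$ we have $x-\Phi v=\Phi(x-v)$. An unchanged coordinate outside $S_x\cap H$ lies outside $S_x$. Each of the at most $q$ changed coordinates has square at most $\|x-v\|_{-S_x}^2/p$, because the support of $b^t$ avoids $S_x$. Hence $\|x-\Phi v\|^2_{-(S_x\cap H)}\le(1+\epsilon)\|x-v\|^2_{-S_x}$.
\end{proof}

\subsection{Sampling}

For a function $g$ on $P$, write $g(P)=\sum_{x\in P}g(x)$.

\begin{lemma}\label{lem:sample}
Let $U:P\to\R_{>0}$ and $g^*:P\to\R_{\ge0}$. Let $\gamma\ge1$, and let $\cG$ be a set of at most $\gamma$ functions $g$ with $0\le g\le U$. Put $\nu=\lceil\epsilon^{-2}\log(8\gamma/\epsilon)\rceil$. Include each $x$ in $Q$ independently with probability $p_x=\min\{1,\nu U(x)\}$, and write $g[Q]=\sum_{x\in Q}g(x)/p_x$. With probability at least $\epsilon/4$ the sample is \emph{good}, meaning that
\[
|Q|\le 8\nu U(P)/\epsilon,\qquad g^*[Q]\le(1+\epsilon)g^*(P),\qquad g[Q]\ge(1-\epsilon)g(P)-\epsilon\ \text{ for all }g\in\cG .
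\]
\end{lemma}

\begin{proof}
By Markov's inequality, the first two conditions fail with probabilities at most $\epsilon/8$ and $1/(1+\epsilon)\le1-\epsilon/2$. A sum of independent nonnegative variables $X_i$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_i\mathbb{E}X_i^2))$~\cite{M03}. In $g[Q]$, the terms with $p_x=1$ are constant, and the second moments of the others add up to at most $g(P)/\nu$. Take $t=\epsilon(g(P)+1)$, so that $t^2\ge4\epsilon^2g(P)$. Then the third condition fails for a given $g$ with probability at most $\exp(-2\epsilon^2\nu)\le\epsilon/(8\gamma)$.
\end{proof}

\section{Bounding the Length of Semi-Ladders}\label{sec:ladders}

A \emph{model} is a pair $\mu=(a,B)$ with $a\in\R^d$ and $B\in\R^{d\times r}$, where $a=0$ in the linear version. It represents the flat $F=a+\mathrm{im}\,B$. We use the regularized distance
\[
\phi_S(x,\mu)=\min_{u\in\R^r}\big(\|x-a-Bu\|_{-S}^2+\|u\|^2\big)^{1/2}.
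\]
It is at least $\dist_{-S}(x,F)$, and it tends to this value when $B$ is multiplied by a scalar tending to infinity. Let $\phi(x,\mu)$ be its minimum over the admissible sets $S$. For a tuple $C$ of $k$ models, let $\phi(x,C)=\min_{\mu\in C}\phi(x,\mu)$.

\begin{definition}[\textbf{Semi-ladder}]
A sequence $(x_1,C_1),\dots,(x_N,C_N)$ of input points and $k$-tuples of models is an \emph{$R$-semi-ladder} if, for some $\theta>0$, we have $\phi(x_i,C_j)\le\theta$ for all $i<j$, and $\phi(x_j,C_j)>R\theta$ for all $j$.
\end{definition}

The goal of this section is the following bound, which depends on neither $n$ nor $d$.

\begin{lemma}\label{lem:ladder}
There is $R=R(r,\Delta)$ such that, for every $\beta\ge4$, an $R$-semi-ladder whose matrices $B$ have operator norm at most $\beta$ has length at most $(\log\beta)^f$.
\end{lemma}

For $k=1$, $r=0$, and exact equality in place of closeness, this is a statement about Hamming balls. Alon, Jin, and Sudakov~\cite{AJS24} proved the sharp bound $2^{\Delta+1}$ for its symmetric variant, by a different method.

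\subsection{Overview of the Proof}

In a long sequence we look for an index $j$ such that $x_j$ is close to $C_j$. A later solution fits both $x_j$ and its predecessors. From this we deduce that, away from the errors, $x_j$ is nearly an affine combination with bounded coefficients of a small group of predecessors. Since $C_j$ fits that group, it also fits $x_j$, but only after discarding the errors of the whole group. That exceeds the budget of $x_j$.

We therefore use many groups, whose errors are disjoint apart from a common core. An $r$-dimensional space cannot be concentrated on many disjoint sets of coordinates. So two of the groups give almost the same point of the flat, and each of them covers the coordinates lost by the other. What remains to be discarded is the core and the errors of $x_j$ itself. These fit into the budget if the solutions agree on where the errors are. When they disagree, we shrink the sets of suspected errors, which can happen only $\Delta$ times.

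\subsection{Bounded Affine Combinations}

The next lemma adapts the classification by distance scales of Edwards and Varadarajan~\cite{EV05}.

\begin{lemma}\label{lem:affine}
Let $\beta\ge4$, and let $y_1,\dots,y_N\in\R^D$ have norm at most $\Delta+1$. For every $\ell>D$ there is $c=c(\ell,\Delta)$ such that, if $N\ge(\log\beta)^c$, then there are an index $j$ and $\ell$ smaller indices with the following property. For every set $I$ of $D+1$ of these $\ell$ indices, there are reals $(\alpha_i)_{i\in I}$ with
\[
\sum_i\alpha_i=1,\qquad\sum_i|\alpha_i|\le2\cdot3^D,\qquad\Big\|y_j-\sum_i\alpha_iy_i\Big\|\le2/\beta .
\]
\end{lemma}

\begin{proof}
Start with the pool $[N]$ and repeat the following. Select the smallest index of the pool and remove it. Classify every remaining index $i$ by the numbers $\lceil\log\max\{\dist(y_i,A),1/\beta\}\rceil$, where $A$ ranges over the affine hulls of nonempty sets of selected vectors. Keep the largest class as the new pool. In each of the first $\ell$ steps there are $\Oh(\log(\beta\Delta))^{2^\ell}$ classes. So for large $c$ we can select $\ell+1$ indices. Let $j$ be the last one.

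Let $w_0,\dots,w_D$ be the vectors indexed by $I$, in order, and put $w_{D+1}=y_j$. Let $A_p$ be the affine hull of $w_0,\dots,w_p$, and let $h_p=\dist(w_p,A_{p-1})$. The vectors $w_q$ with $q\ge p$ were in one class after the selection of $w_{p-1}$. Hence
\begin{equation}\label{eq:scales}
\dist(w_q,A_{p-1})\le2\max\{h_p,1/\beta\}\quad\text{for }q\ge p\ge1.
\end{equation}
Let $m\le D$ be maximal with $h_1,\dots,h_m\ge1/\beta$. Then $\dist(y_j,A_m)\le2/\beta$: this follows from~\eqref{eq:scales} if $m<D$, and from $A_D=\R^D$ otherwise.

Write the projection of $y_j$ to $A_m$ as $w_0+\sum_{p=1}^m\alpha_p(w_p-w_0)$. Subtract $w_0$ and take the inner product with a unit vector parallel to $A_p$ and orthogonal to $A_{p-1}$. By~\eqref{eq:scales}, we get $|\alpha_p|h_p\le2h_p(1+\sum_{q>p}|\alpha_q|)$. By downward induction on $p$, $1+\sum_{p\ge1}|\alpha_p|\le3^m$. It remains to put $\alpha_0=1-\sum_{p=1}^m\alpha_p$, and $\alpha_p=0$ for $p>m$.
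\end{proof}

\subsection{Proof of Lemma~\ref{lem:ladder}}

A sequence of sets is a \emph{sunflower} with \emph{core} $K$ if every two of them intersect exactly in $K$. By the Erd\H{o}s--Rado lemma~\cite{ER60}, any sequence of $(w+1)!\,p^{w+1}$ sets of size at most $w$ contains a sunflower with $p$ members. Repetitions are allowed, as one sees by padding each set with new elements to size $w+1$.

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Put $D=r(\Delta+1)$, $A=2\cdot3^D$, $\rho=(\Delta+2)(A+3)$, and $R=5\rho$. Dividing all points and all offsets $a$ by $\theta$, and keeping the matrices $B$, we may assume $\theta=1$. For $i<j$, fix a model $\mu_{ij}=(a,B)$ of $C_j$, a set $S_{ij}$ admissible for $x_i$, and a vector $u_{ij}$ such that
\begin{equation}\label{eq:fit}
\|x_i-a-Bu_{ij}\|_{-S_{ij}}\le1\qquad\text{and}\qquad\|u_{ij}\|\le1.
\end{equation}
Let $J$ be a set of indices with $1\le|J|\le\Delta+1$. For $i<\min J$, define
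\[
E_i^J=\bigcap_{h\in J}S_{ih}\qquad\text{and}\qquad T_i^J=\bigcup_{h\in J}S_{ih}.
\]
Two indices $i<j<\min J$ are in \emph{conflict} with respect to $J$ if $E_i^J\not\subseteq S_{ij}$.

\begin{claim}\label{clm:free}
There is an integer $\ell_0\le(\log\beta)^f$ such that, for every such $J$, every conflict-free set of indices below $\min J$ has fewer than $\ell_0$ elements.
\end{claim}

\begin{cProof}
Consider a conflict-free set of size $\ell_0$, where $\ell_0$ is a sufficiently large power of $\lceil\log\beta\rceil$. We omit the superscript $J$. We will find an index $j$ with $\phi(x_j,C_j)\le R$, which is a contradiction.

\emph{Step 1: choosing $j$ and the groups.} Pass to a subset on which the sets $T_i$ form a sunflower, with core $K_0$. By the pigeonhole principle, pass to a further subset on which none of the following depends on $i$:
\[
\Delta_{x_i},\qquad|E_i|,\qquad \mu_{ih}\ \text{ and }\ S_{ih}\cap K_0\ \text{ for each }h\in J.
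\]
Apply Lemma~\ref{lem:affine} to the vectors $y_i=(u_{ih})_{h\in J}$, padded with zeros to $\R^D$. It gives an index $j$ and $\ell$ smaller indices, where $\ell=\ell(k,r,\Delta)$ is chosen large enough for the next paragraph.

Among these $\ell$ indices, keep at least $\ell/k$ that share the model $\mu_{ij}=(a,B)$. Pass to a subset on which the sets $Y_i=S_{ij}\cup(T_i\setminus K_0)$ form a sunflower, with core $K$. The sets $T_i\setminus K_0$ are pairwise disjoint, so at most $|K|\le\Delta(\Delta+2)$ of them meet $K$. Remove those indices. Every remaining index $i$ satisfies
\begin{equation}\label{eq:core}
K\subseteq S_{ij}\qquad\text{and}\qquad T_i\setminus K_0\subseteq Y_i\setminus K.
\end{equation}
From the remaining indices, form $4r+2$ disjoint groups $I_g$ of size $D+1$. The sets $W_g=\bigcup_{i\in I_g}(Y_i\setminus K)$ are pairwise disjoint.

\emph{Step 2: the set $S=K\cup E_j$ is admissible for $x_j$.} We have $\mis(x_j)\subseteq E_j$. For each remaining $i$, the absence of conflicts gives $E_i\subseteq S_{ij}$. The set $E_j\cap K_0=E_i\cap K_0$ thus lies in all the sets $Y_i$, and hence in $K$. The set $E_i\setminus K_0$ has the same size as $E_j\setminus K_0$, and by~\eqref{eq:core} it is contained in $S_{ij}\setminus K$. Therefore
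\[
|S|\le|K|+|E_i\setminus K_0|\le|S_{ij}|\le\Delta_{x_i}=\Delta_{x_j}.
\]

\emph{Step 3: each group fits $x_j$ outside $S\cup W_g$.} Let $(\alpha_i)_{i\in I_g}$ be given by Lemma~\ref{lem:affine}, and put $\bar x=\sum_i\alpha_ix_i$. For $h\in J$, let $(a_h,B_h)$ be the common model $\mu_{ih}=\mu_{jh}$. Since $\sum_i\alpha_i=1$,
\[
x_j-\bar x=(x_j-a_h-B_hu_{jh})-\sum_i\alpha_i(x_i-a_h-B_hu_{ih})+B_h\Big(u_{jh}-\sum_i\alpha_iu_{ih}\Big).
\]
For $i\in I_g$ we have $S_{ih}\subseteq(S_{jh}\cap K_0)\cup(T_i\setminus K_0)\subseteq S_{jh}\cup W_g$. By~\eqref{eq:fit} and $\|B_h\|\le\beta$, the norm of $x_j-\bar x$ outside $S_{jh}\cup W_g$ is at most $1+A+2$. Every coordinate outside $E_j$ is outside some $S_{jh}$, so
\[
\|x_j-\bar x\|_{-(E_j\cup W_g)}\le(\Delta+1)(A+3).
\]
Now put $u^g=\sum_i\alpha_iu_{ij}$. As $S_{ij}\subseteq K\cup W_g$, inequality~\eqref{eq:fit} gives $\|\bar x-a-Bu^g\|_{-(K\cup W_g)}\le A$ and $\|u^g\|\le A$. Thus the residual $v^g=x_j-a-Bu^g$ satisfies
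\begin{equation}\label{eq:group}
\|v^g\|_{-(S\cup W_g)}\le\rho .
\end{equation}

\emph{Step 4: recovering the coordinates of $W_g$.} Delete the coordinates of $S$ from all vectors, from the sets $W_g$, and from $B$. Let $\Pi$ be the orthogonal projection to the image of the resulting matrix. Its diagonal entries are nonnegative and add up to at most $r$. So there are two groups $g\ne g'$ such that these entries add up to at most $1/4$ on each of $W_g$ and $W_{g'}$. Let $W=W_g\cup W_{g'}$.

The vector $v=v^g-v^{g'}$ lies in the image of $\Pi$, and therefore $v_t^2\le\Pi_{tt}\|v\|^2$ for each $t$. Hence at most half of $\|v\|^2$ lies on $W$. By~\eqref{eq:group}, the norm of $v$ on $W$ is then at most $\|v\|_{-W}\le2\rho$. Since $W_g$ is disjoint from $W_{g'}$, the vector $v^g=v^{g'}+v$ has norm at most $3\rho$ on $W_g$. Together with~\eqref{eq:group}, this gives $\|v^g\|_{-S}\le4\rho$. By Step 2, $\phi(x_j,C_j)\le4\rho+A\le R$.
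\end{cProof}

We finish by proving the following statement by downward induction on $|J|$: if $I$ is a set of indices below $\min J$ with $|E_i^J|\le\Delta+1-|J|$ for all $i\in I$, then $|I|<\ell_0^{\Delta+2-|J|}$.

If $|J|=\Delta+1$, all sets $E_i^J$ are empty, so there are no conflicts and Claim~\ref{clm:free} applies. Otherwise, let $q=\ell_0^{\Delta+1-|J|}$ and fix $j\in I$. If $i<j$ is in conflict with $j$, then $E_i^{J\cup\{j\}}$ is a proper subset of $E_i^J$. By induction, $I$ contains fewer than $q$ such indices $i$. Greedy coloring in increasing order now splits $I$ into $q$ conflict-free sets, so $|I|<q\ell_0$.

Taking $J=\{N\}$ and $I=[N-1]$ gives $N\le\ell_0^{\Delta+1}$.
\end{proof}

\section{The Algorithm}\label{sec:algo}

In this section the entries are integers of absolute value at most $M$, and $L=\lceil\log(ndM)\rceil$. We use two standard consequences of the algorithms for sample points and quantifier elimination over the reals; see~\cite{BPR96} and~\cite[Chapters 13 and 14]{BPR06}.

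\begin{proposition}\label{prop:bpr}
Consider $\sigma$ real polynomials with integer coefficients of at most $\tau$ bits, where $\tau\ge2+\log\sigma$. Call a set \emph{basic} if it is nonempty and is defined by requiring some of these polynomials to be positive. There is a constant $c$, computable from the degree and the number of variables, such that the following hold.
\begin{enumerate}
\item[(a)] In time $(\sigma\tau)^c$ one can compute a set of rational points, each of at most $c\tau$ bits, that meets every basic set.
\item[(b)] If the infimum of a coordinate over a basic set is positive, then it is at least $2^{-c\tau}$.
\end{enumerate}
\end{proposition}

A \emph{frame} is a matrix $G$ with $s(\Delta+1)$ columns, each an input point or a unit vector $e_t$. We consider models $(a,B)=GZ$, where $Z$ has $r+1$ columns, the first of which is zero in the linear version. If $y$ and $B'$ are obtained from $x-a$ and $B$ by deleting the coordinates of $S$, then
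\[
\phi_S(x,(a,B))^2=y^\top y-y^\top B'(I+B'^\top B')^{-1}B'^\top y .
\]
Multiplying by $\det(I+B'^\top B')>0$, we see that for $\theta>0$ the condition $\phi_S(x,GZ)<\theta$ is a strict polynomial inequality in $Z$ and $\theta$. It has degree at most $2r+2$ and integer coefficients of at most $fL$ bits.

\begin{lemma}\label{lem:gap}
If $\OPT>0$, then $\OPT\ge2^{-fL}$.
\end{lemma}

\begin{proof}
Take a solution of cost at most $2\,\OPT$, in which $x$ uses flat number $j(x)$ and the set $S_x$. Apply Observation~\ref{obs:repair} to each cluster to get frames $G_1,\dots,G_k$, choosing any frame for an empty cluster. Let $\theta^*$ be the infimum of $\theta$ over the basic set of all $(Z_1,\dots,Z_k,\theta)$ with $\theta>0$ and $\phi_{S_x}(x,G_{j(x)}Z_{j(x)})<\theta$ for every $x\in P$. Scaling up the matrices $B$ shows that $\theta^*\le(1+\epsilon)(2\,\OPT)^{1/z}$. Also $\OPT\le n(\theta^*)^z$, so $\theta^*>0$. Proposition~\ref{prop:bpr}(b) completes the proof.
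\end{proof}

Fix $\omega=2^{-f_0L}$, where the integer $f_0=f_0(k,r,\Delta,\epsilon)$ is so large that $1/\omega\ge2ndM$, and that $n(\omega/\epsilon)^z$ is at most $\epsilon/M$ and at most $\epsilon$ times the bound of Lemma~\ref{lem:gap}.

\begin{lemma}\label{lem:list}
There is a set $\cM$ of at most $2^{fL}$ models, depending only on the instance and $\epsilon$, with the following properties. The entries of each model are fractions with a common denominator, and all numerators and denominators have at most $fL$ bits. Given $Q\subseteq P$ of size $m$, one can compute in time $(m+L)^fd$ a nonempty list of at most $(m+L)^f$ models from $\cM$. For every flat $F$, this list contains a model $\mu$ with
\[
\phi(x,\mu)\le(1+\epsilon)^3\delta(x,F)+\omega\quad\text{for all }x\in Q\text{ with }\delta(x,F)\le1/\omega .
\]
\end{lemma}

\begin{proof}
Let $\Theta$ consist of the numbers $\omega\lceil(1+\epsilon)^i\rceil\le10/\omega$ with $i\ge0$. Then $|\Theta|\le fL$, and for each $y\in[0,4/\omega]$ there is $\theta\in\Theta$ with $y<\theta\le(1+\epsilon)y+\omega$.

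Compute $H$ by Lemma~\ref{lem:confine}. For each frame $G$ with columns in $Q\cup\{e_t:t\in H\}$, apply Proposition~\ref{prop:bpr}(a) to the inequalities $\phi_S(x,GZ)<\theta$ in the variables $Z$, over all $x\in Q$, all admissible $S\subseteq H$, and all $\theta\in\Theta$. List the resulting models $GZ$ and the zero model. The bounds on the time and the length follow.

Whatever $Q$ is, there are at most $n(d+1)^\Delta|\Theta|\le2^{fL}$ inequalities. So each computed $Z$ has at most $fL$ bits. We let $\cM$ consist of all models $GZ$ with $G$ a frame and $Z$ of this bit length.

Now let $F$ be a flat, and consider the points $x\in Q$ with $\delta(x,F)\le1/\omega$. We may assume that there is one. Lemma~\ref{lem:confine} and Observation~\ref{obs:repair} give admissible sets $S_x\subseteq H$ and a flat $F'$, lying in the image of one of the frames $G$ that we tried, with $y_x:=\dist_{-S_x}(x,F')\le(1+\epsilon)^2\delta(x,F)$. Choose $\theta_x\in\Theta$ with $y_x<\theta_x\le(1+\epsilon)y_x+\omega$. A model of $F'$ with $B$ scaled up sufficiently satisfies all the inequalities $\phi_{S_x}(x,GZ)<\theta_x$. They therefore define a basic set, and some listed model satisfies them too.
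\end{proof}

\begin{lemma}\label{lem:eval}
For $x\in P$ and $C\in\cM^k$, one can compute deterministically in time $L^fd$ an integer multiple $\psi(x,C)$ of $\omega^z$ with
\[
\phi(x,C)^z+\omega^z\le\psi(x,C)\le(1+\epsilon)\phi(x,C)^z+2\omega^z .
\]
\end{lemma}

\begin{proof}
For each model $(a,B)$ of $C$, apply Lemma~\ref{lem:spanner} to $x-a$ and the columns of $B$, with $q=\Delta$ and $p=z\Delta/\epsilon$. Add $\mis(x)$ to $H$. Every residual $v=x-a-Bu$ lies in the span of these vectors. So $\|v\|^2_{-(S\cap H)}\le(1+\epsilon/z)\|v\|^2_{-S}$ for every admissible $S$. We compute $\phi_S^2$ for the at most $f$ admissible subsets $S$ of $H$. The least value $\tilde\phi$ of $\phi_S$ over all these sets and models satisfies $\phi^z\le\tilde\phi^z\le(1+\epsilon)\phi^z$. We return $\omega^z(\lceil\tilde\phi^z/\omega^z\rceil+1)$.
\end{proof}

Put $\Psi(C)=\sum_{x\in P}\psi(x,C)$. It lies in $[\omega^z,2^{fL}]$ and bounds the cost of the flats of $C$ from above. The procedure above also yields, for each point, a flat and an admissible set that achieve this bound.

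\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Gamma=8R^z+8$, with $R$ from Lemma~\ref{lem:ladder}, and let $U_1(x)=1/n$ for all $x$. For $t=1,\dots,T$, with $T$ specified below, the algorithm does the following.
\begin{enumerate}
\item Draw $Q$ as in Lemma~\ref{lem:sample}, with $U=\Gamma U_t$ and $\gamma=2^{fL}\ge|\cM|^k$. If $Q$ exceeds the size bound of that lemma, replace it by the empty set.
\item Compute the list of Lemma~\ref{lem:list}. Let $C_t$ be a $k$-tuple from it that minimizes $\psi(\cdot,C_t)[Q]$.
\item Set $U_{t+1}(x)=U_t(x)+\psi(x,C_t)/\Psi(C_t)$ for all $x\in P$.
\end{enumerate}
It returns the tuple $C_t$ with the least $\Psi(C_t)$. Call round $t$ \emph{surprising} if some point $x_t$ satisfies $\psi(x_t,C_t)/\Psi(C_t)>\Gamma U_t(x_t)$.

\begin{claim}
Regardless of $T$ and of the random choices, at most $T_0=L^f$ rounds are surprising.
\end{claim}

\begin{cProof}
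In a surprising round $1/n\le U_t(x_t)\le1$. So the surprising rounds split into at most $fL^2$ classes, in each of which $\Psi(C_t)\in[a,2a)$ and $U_t(x_t)\in[b,2b)$ for some $a,b$. Consider a class with at least two rounds, and put $\theta=4ab$. For $t'<t$ in this class, Step 3 gives
\[
\phi(x_t,C_{t'})^z+\omega^z\le\psi(x_t,C_{t'})\le U_t(x_t)\Psi(C_{t'})\le\theta .
\]
In particular $\omega^z\le\theta$. For every $t$ in the class we then have
\[
2\phi(x_t,C_t)^z+2\theta\ge\psi(x_t,C_t)>\Gamma ab=(2R^z+2)\theta ,
\]
so $\phi(x_t,C_t)>R\theta^{1/z}$. In reverse order, the pairs $(x_t,C_t)$ of the class form an $R$-semi-ladder. Lemma~\ref{lem:ladder} with $\beta=2^{fL}$ bounds its length by $L^f$.
\end{cProof}

Fix a solution $C^*$ of cost at most $\OPT+\omega^z$. The flat $\{0\}$ shows that $\OPT\le n(\sqrt dM)^z$, so $\delta(x,C^*)\le1/\omega$ for all $x$. Define
\[
g^*(x)=(1+\epsilon)\big((1+\epsilon)^3\delta(x,C^*)+\omega\big)^z+2\omega^z .
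\]
Since $(a+b)^z\le(1+\epsilon)^za^z+(2b/\epsilon)^z$ for $a,b\ge0$, we have $g^*(P)\le(1+\Oh(\epsilon))\OPT+\Oh(n(\omega/\epsilon)^z)$.

In round $t$, let $\cG$ consist of those functions $\psi(\cdot,C)/\Psi(C)$, with $C\in\cM^k$, that are bounded by $\Gamma U_t$. Each of them has total $1$. Conditioned on the earlier rounds, the sample is good for $\cG$ and $g^*$ with probability at least $\epsilon/4$. The expected number of rounds until the $(T_0+1)$-st good sample is thus at most $4(T_0+1)/\epsilon$. Take $T=12(T_0+1)/\epsilon$. With probability at least $2/3$, some round $t\le T$ has a good sample and is not surprising.

In this round, $\psi(\cdot,C_t)/\Psi(C_t)$ belongs to $\cG$. By Lemmas~\ref{lem:list} and~\ref{lem:eval}, some tuple $C$ from the list satisfies $\psi(x,C)\le g^*(x)$ for all $x\in Q$. Therefore
\[
(1-2\epsilon)\Psi(C_t)\le\psi(\cdot,C_t)[Q]\le g^*[Q]\le(1+\epsilon)g^*(P).
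\]
By the choice of $\omega$, it follows that $\Psi(C_t)\le(1+\Oh(\epsilon))\OPT$ if $\OPT>0$, and $\Psi(C_t)\le1/M$ if $\OPT=0$.

Finally, $U_t(P)=t\le T$, so every sample that we use has size at most $L^f$. All numbers have at most $L^f$ bits. Steps 1 and 3 take time $L^fnd$, and Step 2 takes time $L^fd$. There are $T\le L^f$ rounds.
\end{proof}

\section{A Faster Algorithm for $k$-means and $k$-median}\label{sec:points}

Let $r=0$, and let the entries be arbitrary reals. For odd $z$ we allow square roots as basic operations. The optimum is now attained, since the centers may be confined to the bounding box of the input. Fix optimal centers $c_1^*,\dots,c_k^*$. Let $x$ use the center $c^*_{j(x)}$ and the set $S_x$, and put $\delta_x^*=\|x-c^*_{j(x)}\|_{-S_x}$. Until the last step of the proof we assume $\OPT\le1$.

The next lemma replaces the loop of Section~\ref{sec:algo}. Like Eiben et al.~\cite{EFGLPS21}, we learn the bad coordinates of a center one at a time. Like Gramm, Niedermeier, and Rossmanith~\cite{GNR03}, we look for them among the mismatches with an input point. In addition, we count the bad coordinates that we have not located, and reserve part of each budget for them.

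\begin{lemma}\label{lem:bounds}
There is a randomized algorithm with running time $\mathrm{poly}(k\Delta)\cdot nd\log(2n)$ that either aborts, or returns a set of at most $k(2\Delta+1)$ input points, called \emph{anchors}, and numbers $\rho(x)>0$ with $\sum_x\rho(x)^z=\Oh(\log(2n))$. With probability at least $(2k\Delta)^{-\Oh(k\Delta)}$, it does not abort and the following holds. If $C=(c_1,\dots,c_k)$ satisfies
\begin{equation}\label{eq:anchor}
\|y-c_{j(y)}\|_{-S_y}\le\tfrac32\delta^*_y+\tfrac1{4n}\quad\text{for every anchor }y,
\end{equation}
then $\delta(x,C)\le17\Delta\rho(x)$ for all $x\in P$.
\end{lemma}

\begin{proof}
Initially all clusters are inactive. An active cluster $j$ has a vector $a_j$, a set $D_j$ of coordinates, and a counter $h_j$. It \emph{certifies} $x$ at radius $\theta$ if there is a set $T\supseteq\mis(x)\cup D_j$ with
\[
|T|\le\Delta_x-h_j\qquad\text{and}\qquad\|x-a_j\|_{-T}\le5\Delta\theta .
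\]
This is tested by spending the free part of the budget on the largest entries of $x-a_j$.

The algorithm starts with $X=P$ and goes through the radii $\theta=2^{-\lceil\log n\rceil},\dots,\frac12,1$. At radius $\theta$ it repeats the following. It removes from $X$ every point $x$ certified at radius $\theta$ and sets $\rho(x)=\theta$. It stops if $X$ is empty, and it passes to the next radius if $\theta<1$ and $|X|\le2\theta^{-z}$. Otherwise it draws $y\in X$ uniformly, makes $y$ an anchor, and guesses a cluster $j$ and one of the following moves. Here $W=\mis(y)\cup\{t:|y_t-(a_j)_t|>\theta\}$.
\begin{enumerate}
\item[(0)] Activate $j$ with $a_j=y$ and $D_j=\emptyset$, and guess $h_j\in\{0,\dots,\Delta\}$.
\item[(1)] Guess $t\in W$, add it to $D_j$, and decrease $h_j$ by one.
\item[(2)] Guess $t\in D_j$, set $(a_j)_t=y_t$, and remove $t$ from $D_j$.
\item[(3)] Decrease $h_j$ by one.
\end{enumerate}
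All guesses are uniform. The algorithm aborts if a move is impossible or if it needs more than $k(2\Delta+1)$ moves. The first radius contributes at most $1$ to $\sum_x\rho(x)^z$, and each later radius contributes at most $\theta^z\cdot2(\theta/2)^{-z}=2^{z+1}$.

For the analysis we keep, for each active $j$, a set $E_j\supseteq D_j$ with $|E_j\setminus D_j|=h_j$. It is unknown to the algorithm. Let $y^0$ be the first anchor of cluster $j$ and $\theta$ the current radius. We maintain three invariants.
\begin{itemize}
\item Every anchor $y$ used for cluster $j$ has $j(y)=j$ and $\delta_y^*\le\theta$.
\item Every coordinate outside $E_j$ is outside $S_y$ for some anchor $y$ of cluster $j$.
\item We have $E_j\subseteq S_{y^0}$, the vector $a_j$ equals $y^0$ outside $S_{y^0}$, and $|(a_j-c_j^*)_t|\le2\theta$ for $t\in S_{y^0}\setminus E_j$.
\end{itemize}
They are preserved when $\theta$ grows, and they imply $\|a_j-c_j^*\|_{-E_j}\le3\Delta\theta$.

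At most $\theta^{-z}$ points have $\delta_x^*>\theta$, and none does when $\theta=1$. So a new anchor $y$ has $\delta_y^*\le\theta$ with probability at least $1/2$. Assume this, and let $j=j(y)$. If $j$ is inactive, move (0) with $h_j=|S_y|$ and $E_j=S_y$ establishes the invariants. Otherwise $\|y-a_j\|_{-(S_y\cup E_j)}\le4\Delta\theta$, which gives $|W|\le2\Delta+16\Delta^2$. In each of the following cases, the indicated move preserves the invariants.
\begin{itemize}
\item Some $t\in E_j\setminus D_j$ lies in $W$. Use move (1) with this $t$.
\item Some $t\in D_j$ lies outside $S_y$. Use move (2) with this $t$, and remove $t$ from $E_j$.
\item Some $t\in E_j\setminus D_j$ lies outside $W\cup S_y$. Then $|(a_j-c_j^*)_t|\le2\theta$ already. Use move (3), and remove $t$ from $E_j$.
\end{itemize}
If no case applies, then $D_j\subseteq S_y$ and $E_j\setminus D_j\subseteq S_y\setminus W$. The set $T=S_y\setminus(E_j\setminus D_j)$ then contains $\mis(y)\cup D_j$, has size at most $\Delta_y-h_j$, and satisfies $\|y-a_j\|_{-T}\le4\Delta\theta+\Delta\theta$. So $y$ is certified, which contradicts $y\in X$.

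Thus each step is correct with probability $\Omega(1/(k\Delta^2))$. The quantity $|D_j|+2h_j$ starts at most $2\Delta$ and drops with each of the moves (1)--(3). A run with only correct steps therefore uses at most $2\Delta+1$ anchors per cluster and does not abort. This gives the claimed probability.

Finally, suppose that in such a run cluster $j$ certifies $x$ at radius $\theta=\rho(x)$ with the set $T$, and consider the state at that moment. The set $T\cup E_j$ has size at most $|T|+h_j$, so it is admissible for $x$. Since $\theta\ge1/(2n)$, condition~\eqref{eq:anchor} gives $\|c_j-c_j^*\|_{-S_y}\le3\theta$ for each anchor $y$ used so far for $j$. By the second invariant, $\|c_j-c_j^*\|_{-E_j}\le9\Delta\theta$. Hence $\|x-c_j\|_{-(T\cup E_j)}\le(5+3+9)\Delta\theta$.
\end{proof}

We also need an explicit form of Lemma~\ref{lem:list}. For the rest of the section let $\omega=\epsilon/(4n)$, and recall $s_0$ from Lemma~\ref{lem:span}.

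\begin{lemma}\label{lem:list0}
There is a set $\cM_0\subseteq\R^d$ of size $(nd/\epsilon)^{\Oh(\Delta s_0)}$ with the following property. Given a nonempty $Q\subseteq P$ of size $m$, one can compute a list of at most $\Lambda=(m\Delta\epsilon^{-1}\log nd)^{\Oh(\Delta s_0)}$ points of $\cM_0$ in time $\Lambda d$. This list contains points $c_1,\dots,c_k$ with $\|x-c_{j(x)}\|_{-S_x}\le(1+\epsilon)^3\delta_x^*+\omega$ for all $x\in Q$.
\end{lemma}

\begin{proof}
Let $\xi_0=\omega/(2d)$, and let $\Xi$ consist of $0$ and the numbers $\xi_0(1+\epsilon)^i\le2$ with $i\ge0$. Compute $H$ by Lemma~\ref{lem:confine}, and put $V_t=\{x_t\pm\xi:x\in Q,\ \xi\in\Xi\}$. Form all vectors obtained from a point of $Q$ by changing at most $\Delta$ coordinates $t\in H$ to values in $V_t$. List all points that arise from these vectors by at most $s_0$ steps as in Lemma~\ref{lem:span}(i). The set $\cM_0$ is defined in the same way, with $Q=P$ and $H=[d]$.

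Fix $j$, and let $Q_j=\{x\in Q:j(x)=j\}$, which we may assume nonempty. Put $S_x'=S_x\cap H$. Lemma~\ref{lem:confine} gives a point $c$ with $\|x-c\|_{-S'_x}\le(1+\epsilon)\delta_x^*\le2$ for $x\in Q_j$.

We move each coordinate $t\in H$ of $c$ into $V_t$. If $t\in S'_x$ for all $x\in Q_j$, any value will do. Otherwise, among the entries $x_t$ with $x\in Q_j$ and $t\notin S'_x$, take the one closest to $c_t$, at distance $\xi\le2$. Move $c_t$ towards it until the distance belongs to $\Xi$. The shift is at most $\epsilon\xi+\xi_0$. Afterwards $\|x-c\|_{-S'_x}\le(1+\epsilon)^2\delta^*_x+\omega/2$ for all $x\in Q_j$.

The points of $Q_j$, repaired with respect to $c$ and $S'_x$, are among the vectors that we formed. Lemma~\ref{lem:span}(i), applied to them and to $c$, gives the listed point $c_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:points}]
First assume $\OPT\le1$. Run Lemma~\ref{lem:bounds}. Draw $Q$ by Lemma~\ref{lem:sample} with $U(x)=(17\Delta\rho(x))^z$ and $g^*(x)=((1+\epsilon)^3\delta_x^*+\omega)^z$. Here $\cG$ consists of those functions $\delta(\cdot,C)^z$, with $C\in\cM_0^k$, that are bounded by $U$. Abort if $Q$ exceeds the size bound, which is $\mathrm{poly}(k\Delta\epsilon^{-1}\log nd)$. Compute the list of Lemma~\ref{lem:list0} for the union of $Q$ and the anchors. Evaluate all its $k$-tuples on $P$ and return the best.

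Suppose that Lemma~\ref{lem:bounds} succeeds and that the sample is good. The tuple $C$ of Lemma~\ref{lem:list0} satisfies~\eqref{eq:anchor}, so $\delta(\cdot,C)^z\in\cG$. This function is also at most $g^*$ on $Q$. Hence
\[
(1-\epsilon)\cost(C)-\epsilon\le g^*[Q]\le(1+\epsilon)g^*(P)\le\OPT+\Oh(\epsilon).
\]
This happens with probability at least $\epsilon(2k\Delta)^{-\Oh(k\Delta)}$. By repetition, and by rescaling the input and $\epsilon$, we obtain an algorithm $\mathcal A(\lambda)$ for every $\lambda>0$. If $\OPT\le\lambda^z$, it returns a solution of cost at most $\OPT+\epsilon\lambda^z$, except with probability $(nd)^{-10}$. Its running time is
\[
(k\Delta\epsilon^{-1}\log nd)^{\Oh(\kappa)}\cdot nd .
\]

It remains to estimate $\lambda^*=\OPT^{1/z}$. A \emph{gap} is a positive difference between consecutive values in a sorted column of the input. If there is no gap, the instance is trivial. Let $g$ be the largest difference between two entries that lie in the same coordinate and the same optimal cluster, and are both not discarded. Then $g/2\le\lambda^*\le ndg$. If $g>0$, some gap $\gamma$ satisfies $\gamma\le g\le n\gamma$. We take as candidates the numbers $2^i\gamma$, over all gaps $\gamma$ and all $-3\le i\le\lceil\log(n^2d)\rceil$. If $\lambda^*>0$, one of them lies in $[\lambda^*,2\lambda^*]$.

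A candidate $\lambda$ \emph{passes} if $\mathcal A(\lambda)$ returns a solution of cost at most $2\lambda^z$. We make $\Oh(\log nd)$ calls, so we may assume that every call with $\lambda\ge\lambda^*$ succeeds. In particular, the largest candidate passes.

If the smallest candidate passes, all distances in its solution are at most a quarter of the smallest gap. In each cluster and coordinate the entries that are not discarded then coincide, and we read off a solution of cost $0$. Otherwise, binary search finds consecutive candidates $\lambda'<\lambda''$ such that $\lambda'$ fails and $\lambda''$ passes. Then $\lambda'<\lambda^*$, and hence $\lambda''\le2\lambda^*$. Also $\lambda^*\le2\lambda''$, because $\lambda''$ passes. So $\mathcal A(2\lambda'')$ returns a solution of cost at most $(1+4^z\epsilon)\OPT$. The running time follows from $(\log nd)^{\Oh(\kappa)}\le2^{\Oh(\kappa\log\kappa)}(nd)^{0.01}$.
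\end{proof}

\section{Hardness for Large Entries}\label{sec:hard}

The reduction stores the choice of a vertex in the order of magnitude of one coordinate of a basis vector. The freedom to discard entries expresses a disjunction.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We reduce from the W[1]-hard problem \textsc{Multicolored Clique}~\cite{CFKLMPPS15}, with $\ell$ color classes, each identified with $[N]$, where $N\ge2$. Introduce $r=2\ell$ variables $a_i,a_i'\in[N]$ and the following clauses.
\begin{itemize}
\item For each $i$ and each $c\in[N-1]$, the clause $(a_i'\le c)\vee(a_i\ge c+1)$.
\item For nonadjacent vertices $p$ and $q$ from distinct classes $i$ and $j$, the clause
\[
(a_i\le p-1)\vee(a_i'\ge p+1)\vee(a_j\le q-1)\vee(a_j'\ge q+1),
\]
where literals of the form $a\le0$ and $a\ge N+1$ are omitted.
\end{itemize}
A clique gives a satisfying assignment with $a_i'=a_i$. Conversely, the clauses of the first kind force $a_i'\le a_i$, and then those of the second kind force $a_1,\dots,a_\ell$ to be a clique.

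Let $n$ be $r$ plus the number of clauses. Put $\rho=4n2^n$, $\lambda=64\rho^2$, and $\Gamma=4r\rho\lambda^N$. Each variable gets a block of nine coordinates: four \emph{low}, one \emph{middle}, and four \emph{high}. There are two kinds of points, and all entries not mentioned are $0$.
\begin{itemize}
\item The point of a variable has, in its block, low entries $\Gamma$, high entries $\Gamma\lambda^N$, and a missing middle entry. It may discard nothing else.
\item The point of a clause with $m\le4$ literals uses the block of each literal. For a literal $a\ge c$, the low entries are $0$, the middle entry is $\lambda^c$, and the high entries are missing. For a literal $a\le c$, the low entries are missing, the middle entry is $0$, and the high entries are $\lambda^{N-c}$. The point may discard $m-1$ entries besides the missing ones.
\end{itemize}
All budgets are at most $19$, and all numbers have polynomially many bits.

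Suppose that the clauses are satisfiable. For a variable with value $a$, take the vector supported on its block with low entries $1$, middle entry $\lambda^a$, and high entries $\lambda^N$. Let $V$ be the span of these $r$ vectors. The points of the variables have distance $0$ from $V$. For a clause, choose a true literal and discard the middle entries of the other literals, whose blocks can then be matched exactly. For the true literal, use the coefficient $\lambda^{c-a}$ if it is $a\ge c$, and $\lambda^{-c}$ if it is $a\le c$. The distance is at most $2$. Thus $\OPT\le2^zn$.

Conversely, suppose that all points have distance at most $\rho$ from a subspace $V$ of dimension at most $r$. For each block $b$, the space $V$ contains a vector $w_b$ that differs from $\Gamma^{-1}$ times the point of that variable by at most $\rho/\Gamma$ in every coordinate, except the middle coordinate of block $b$. Let $v_b$ be the entry of $w_b$ there. A combination $\sum_bu_bw_b$ has, in block $b$, low entries $u_b$, middle entry $u_bv_b$, and high entries $u_b\lambda^N$, each up to an error of $r\rho\|u\|_\infty/\Gamma=\|u\|_\infty/(4\lambda^N)$. In particular, the vectors $w_b$ are linearly independent, and they form a basis of $V$.

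Let $\sum_bu_bw_b$ be a best fit for the point of a clause. This point discards at most three known entries, so it keeps a low or a high entry in every block. Looking at the block with the largest $|u_b|$, we get $\|u\|_\infty/2\le\lambda^N+\rho$. Hence $\|u\|_\infty\le4\lambda^N$, and the errors above are at most $1$. Since the clause has more literals than discarded known entries, the block $b$ of some literal keeps all its known entries.
\begin{itemize}
\item If this literal is $a\ge c$, then $|u_b|\le2\rho$ and $|u_bv_b|\ge\lambda^c-2\rho\ge\lambda^c/2$. So $|v_b|\ge\lambda^c/(4\rho)>\lambda^{c-1/2}$.
\item If it is $a\le c$, then $|u_b|\lambda^N\ge\lambda^{N-c}-2\rho\ge\lambda^{N-c}/2$ and $|u_bv_b|\le2\rho$. So $|v_b|\le4\rho\lambda^c<\lambda^{c+1/2}$.
\end{itemize}
Give the variable of block $b$ an element of $[N]$ nearest to $\log_\lambda|v_b|$, or the value $1$ if $v_b=0$. This assignment satisfies every clause. Consequently, if there is no clique, then $\OPT\ge\rho^z>2^n\cdot2^zn$.
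\end{proof}

\section{Concluding Remarks}

We have shown that a bounded number of corrupted entries in every point, at unknown positions, does not prevent efficient approximation. This holds for $k$-means and $k$-median on arbitrary data, and for PCA and projective clustering on integer data of polylogarithmic bit length. The guarantee concerns the objective value. Without further assumptions, the positions of the true errors are not determined by the input.

Several questions remain. The function $f$ in Theorem~\ref{th:main} is large because of Lemma~\ref{lem:ladder}, and we do not know whether robust PCA admits a singly exponential bound like that of Theorem~\ref{th:points}. We also do not know whether the product of $\Delta$ and $1/\epsilon$ in Theorem~\ref{th:points} is necessary. Theorem~\ref{th:hard} uses missing entries and a growing rank, so it leaves open whether the dependence on $M$ can be removed for fixed $r\ge1$, or when no entry is missing. Finally, our sampling argument is specific to sums, and the $k$-center objective with corrupted entries needs a different one.

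\end{document}
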